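\documentclass[runningheads]{llncs}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathrsfs}

\newcommand{\EE}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\HH}{\mathbb H}
\newcommand{\Z}{\mathbb Z}
\newcommand{\SE}{\mathscr E}
\newcommand{\SG}{\mathscr G}
\newcommand{\SU}{\mathscr U}
\newcommand{\h}{\mathfrak h}
\newcommand{\fs}{\mathfrak s}
\newcommand{\fl}{\mathfrak l}
\newcommand{\fsl}{\mathfrak{sl}}
\newcommand{\dc}{d_{\rm c}}
\newcommand{\da}{d_{\rm a}}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Gr}{Gr}
\DeclareMathOperator{\GS}{GS}
\DeclareMathOperator{\Her}{Her}

\begin{document}
\title{Exact prediction in compact simple Lie groups: the minimal number of variables under generic noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
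\titlerunning{Exact prediction in compact simple Lie groups}
\institute{}
\maketitle

\begin{abstract}
We determine how many variables an exact prediction step needs for a diffusion in a compact connected simple Lie group $G$, driven by a fixed Brownian noise with generic covariance. The variables may be any continuous functions on an open set of laws that together detect left translations. For constant drifts, the minimum is $\dim G$ exactly when $G$ is $SU(n)$, $Sp(n)$, $SO(n)$ or $Spin(n)$, where it is attained by orthonormalizing the mean matrix. For the simply connected groups $G_2,F_4,E_6,E_7,E_8$ it is $15,69,100,208,492$, and we give it for all the remaining groups. We also solve the problem for affine drifts, for which $SO(3)$ needs $8$ variables.
\keywords{Filtering \and Lie groups \and Rotation matrices \and Prediction \and Moment closure}
\end{abstract}

\section{Introduction}\label{S0}

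In the Kalman filter \cite{Ka}, the prediction of the mean is exact and uses nothing but the current mean. On a Lie group the situation is different. Arnaudon, B\'en\'efice and Giremus \cite{ABG} showed that the Fr\'echet mean of a stopped diffusion solves an equation involving the whole law, and they closed it on the mean and the error covariance up to a remainder $O(t^2)$. The propagation equations of Ye and Chirikjian \cite{YC} also involve the whole law, and the exact error equation of invariant filtering \cite{BB} holds in the absence of noise. On the other hand, the Fourier coefficients of a L\'evy process evolve linearly \cite{Li}. On $SO(3)$ this gives an exact prediction with nine variables, the entries of the mean matrix used in attitude estimation \cite{WGL}. Since many notions of mean are available \cite{KYC}, we ask the following question: \emph{if the variables can be chosen freely, how many are needed to predict the location of the process with no remainder?} We answer it for every compact connected simple Lie group, for a fixed generic noise and initial laws ranging over an open set. We treat constant drifts, and also affine drifts, which include the drift $X^{-1}AX$ simulated in \cite{ABG}. The idea of obtaining obstructions from a Lie algebra of generators comes from finite-dimensional filtering \cite{HM} and realization theory \cite{Su}. Here it is carried out for variables that are merely continuous, and it leads to exact minima, which to our knowledge have not been considered before.

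Section~\ref{S1} defines closed statistics and Section~\ref{S2} states the results. The main theorem is proved in Section~\ref{S3}. Section~\ref{S4} gives an example on rotation matrices, and Section~\ref{S5} concludes.

\section{Prerequisites: closed statistics on Lie groups}\label{S1}

Let $G$ be a compact connected Lie group with neutral element $e$ and simple Lie algebra $\SG$. We consider the Stratonovich equation of \cite{ABG},
\begin{equation}\label{E1}
\circ dX_t=X_t\left(b(X_t)\,dt+\circ dW_t\right),\qquad W_t=\sum_{i=1}^m\sigma_iW^i_t,
\end{equation}
where $\sigma_i\in\SG$ and the $W^i$ are independent real Brownian motions. The process is not stopped, and $X_0$ is random and independent of $W$. The drift is \emph{affine} if
\[
b(X)=X^{-1}AX+B,\qquad A,B\in\SG,
\]
and \emph{constant} if moreover $A=0$. On $SO(3)$, $A$ and $B$ are angular velocities in the fixed frame and in the body frame. They are inputs, whereas the noise and its covariance $\Sigma=\sum_i\sigma_i\otimes\sigma_i\in S^2\SG$ are fixed once and for all.

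\begin{definition}\label{D1}
Endow the set of laws on $G$ having a smooth positive density with the $C^\infty$ topology. A statistic with $d$ variables is a continuous map $s$ from a nonempty open set $\SU$ of such laws to a manifold of dimension $d$. We write $s(X)$ for its value at the law of $X$.
\begin{enumerate}
\item It is locating if, for each $X$ with law in $\SU$, the map $g\mapsto s(gX)$ is injective near $e$.
\item It is closed for the drift $b$ if $s(X_0)=s(X_0')$ implies $s(X_t)=s(X'_t)$, for any two solutions of \eqref{E1} whose laws stay in $\SU$ during $[0,t]$.
\end{enumerate}
We denote by $\dc(G)$, respectively $\da(G)$, the least number of variables of a locating statistic that is closed for all constant, respectively affine, drifts.
\end{definition}

If $s(X_t)$ always solves a locally Lipschitz differential equation determined by $b$, then $s$ is closed. Any statistic that includes the Fr\'echet mean $\SE(X)$ for a left-invariant metric is locating, since $\SE(gX)=g\SE(X)$. By invariance of domain,
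\begin{equation}\label{E2}
\dim G\le\dc(G)\le\da(G).
\end{equation}

\begin{definition}\label{D2}
The noise is generic if the $G$-orbit of $\Sigma$ spans $S^2\SG$.
\end{definition}

\begin{proposition}\label{P1}
Generic covariances form a dense open set. On $SO(3)$, every covariance that is not isotropic is generic.
\end{proposition}
\begin{proof}
The condition is Zariski open, so it suffices to find a cyclic vector in $S^2\SG_\C$. The multiplicity of an irreducible module $V$ in $\SG_\C\otimes\SG_\C$ equals that of $\SG_\C$ in $V\otimes\SG_\C$, which is at most $\dim V$. Hence $S^2\SG_\C$ is cyclic. For $SO(3)$, $S^2\SG$ is the sum of two irreducible modules, of dimensions $1$ and $5$, and a non-isotropic covariance has a nonzero component in both. \qed
\end{proof}

In the sequel $\pi$ denotes a nontrivial irreducible real representation of $G$. Its commutant is $D=\R$, $\C$ or $\HH$, and we view $\pi(g)$ as a unitary matrix in $M_n(D)$. We write $n_\pi,D_\pi$ when necessary. The space $V_\pi=\C^n$ (or $\C^{2n}$ if $D=\HH$) is then an irreducible complex representation. The Lie algebra $\fsl_n(D)=[M_n(D),M_n(D)]$ has real dimension $n^2-1$, $2n^2-2$ or $4n^2-1$. The Grassmannian $\Gr_k(D^n)$ of $k$-dimensional subspaces over $D$ has real dimension
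\[
\gamma_k(\pi)=k(n-k)\dim_\R D.
\]
For an affine drift, It\^o's formula gives the classical relation
\begin{equation}\label{E3}
\EE[\pi(X_t)]=e^{t\pi(A)}\,\EE[\pi(X_0)]\,e^{t(\pi(B)+K)},\qquad K=\frac12\sum_{i=1}^m\pi(\sigma_i)^2 .
\end{equation}
In particular, if $\EE[\pi(X_0)]$ is invertible, it remains so at all times.

\section{Computing the number of variables of an exact prediction}\label{S2}

Let first $G$ be $SO(n)$, $SU(n)$ or $Sp(n)$ in its defining representation. Let $\mathscr T$ be the group of invertible lower triangular matrices with positive diagonal, except that for $SO(n)$ and $SU(n)$ the last diagonal entry is any nonzero scalar. The Gram--Schmidt process on rows writes each invertible matrix uniquely as $M=T\GS(M)$, with $T\in\mathscr T$ and $\GS(M)\in G$. Denote by $p$ the projection of $M_n(D)$ onto $\SG$ along the Lie algebra of $\mathscr T$.

\begin{theorem}\label{T1}
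On these groups, the estimator $Q(X)=\GS(\EE[X])$, defined when $\EE[X]$ is invertible, is locating. For any noise and any constant drift $B$, the matrix $Q_t=Q(X_t)$ satisfies
\begin{equation}\label{E4}
Q_t=\GS\left(Q_0e^{t(B+K)}\right),\qquad \frac{d}{dt}Q_t=Q_tB+p\left(Q_tKQ_t^{-1}\right)Q_t .
\end{equation}
If $X=\SE\exp(\nu)$ with $\SE\in G$ and $\EE[\nu]=0$, then $Q(X)=\SE+O(\EE[|\nu|^2])$ as $\EE[|\nu|^2]\to0$.
\end{theorem}
\begin{proof}
If $Q(gX)=Q(X)$, then $g\in\mathscr T\cap G=\{e\}$. Writing $\EE[X_t]=T_tQ_t$ in \eqref{E3} gives $T_tQ_t=T_0Q_0e^{t(B+K)}$, which is the first formula. Differentiating gives $T_t^{-1}\dot T_t+\dot Q_tQ_t^{-1}=Q_t(B+K)Q_t^{-1}$, and applying $p$ yields the second. Finally, $\EE[X]=\SE+O(\EE[|\nu|^2])$, and $\GS$ is smooth and fixes $G$. \qed
\end{proof}

The ingredients of Theorem~\ref{T1} are classical. For $B=0$, \eqref{E4} is the factorization that solves the Toda flow \cite{Sy}. On $SO(3)$, $\GS$ is the TRIAD construction \cite{Bl}, here applied to two averaged directions. Our main result shows that these groups, together with the spin groups, are the only ones on which $\dim G$ variables suffice, and it gives the minimum on all the others.

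\begin{theorem}\label{T2}
Let $G$ be a compact connected Lie group with simple Lie algebra, and assume that the noise is generic.
\begin{enumerate}
\item If $G$ is isomorphic to $SU(n)$, $Sp(n)$, $SO(n)$ or $Spin(n)$, then $\dc(G)=\dim G$. Otherwise $\dc(G)>\dim G$, and its value is given in Table~\ref{Tab}. In particular, for the simply connected exceptional groups,
\[
\begin{array}{c|ccccc}
G&\ G_2\ &\ F_4\ &\ E_6\ &\ E_7\ &\ E_8\\ \hline
\dim G&14&52&78&133&248\\
\dc(G)&15&69&100&208&492
\end{array}
\]
\item We have $\da(G)=\min_\pi\dim_\R\fsl_{n_\pi}(D_\pi)$.
\end{enumerate}
Each minimum is attained by a statistic that solves a smooth differential equation for all times, on the laws for which one given coefficient $\EE[\pi(X)]$ is invertible.
\end{theorem}

\begin{table}[t]
\centering
\caption{The groups with $\dc(G)>\dim G$. Here $E_6,E_7$ are simply connected, $HSpin$ is the half-spin group and $\Her_n^0$ denotes traceless Hermitian matrices. The last column lists the representations $\pi$, other than the adjoint one, with $\gamma_1(\pi)$ smaller than the second column.}\label{Tab}
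\small
\begin{tabular}{l|c|c|c}
$G$&$\dc(G)$&state space&small $\pi$\\ \hline
$G_2$&15&$(1,2,3)$-flags in $\R^7$&$\R^7$\\
$F_4$&69&$\Gr_3(\R^{26})$&$\R^{26}$\\
$E_6$&100&$\Gr_2(\C^{27})$&$\C^{27}$\\
$E_7$&208&$\Gr_2(\HH^{28})$&$\HH^{28}$\\
$E_8$, $E_7/\Z_2$, $E_6/\Z_3$&$2\dim G-4$&$\Gr_2(\SG)$&none\\ \hline
$SO(n)/\Z_2$, $n\ge6$ even&$n(n+1)/2-2$&$\Gr_1(\Her^0_n(\R))$&none\\
$HSpin(12)$&76&$\Gr_1(\Her^0_{12}(\R))$&$\HH^{16}$\\
$HSpin(16)$&127&$\Gr_1(\R^{128})$&none\\
$HSpin(n)$, $n\ge20$, $4\mid n$&$n(n+1)/2-2$&$\Gr_1(\Her^0_n(\R))$&none\\ \hline
$Sp(3)/\Z_2$&33&$\Gr_3(\Her^0_3(\HH))$&$\Her^0_3(\HH)$\\
$Sp(4)/\Z_2$&41&$\Gr_1(\R^{42})$&$\Her^0_4(\HH)$\\
$Sp(n)/\Z_2$, $n\ge5$&$4n^2-2n-6$&$\Gr_2(\Her^0_n(\HH))$&$\Her^0_n(\HH)$\\ \hline
$SU(n)/\Z_2$, $n\ge6$ even, $n\ne8$&$n^2+n-2$&$\Gr_1(S^2\C^n)$&$\Lambda^2\C^n$\\
$SU(8)/\Z_2$&69&$\Gr_1(\R^{70})$&$\Lambda^2\C^8$\\
$SU(8)/\Z_4$&69&$\Gr_1(\R^{70})$&none\\
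$SU(6)/\Z_3$&64&$\Gr_2(\HH^{10})$&$\HH^{10}$\\
other $SU(n)/\Z_r$, $r\ge3$, $n\ne4$&$2n^2-6$&$\Gr_2(\SG)$&none
\end{tabular}
\end{table}

We prove Theorem~\ref{T2} in Section~\ref{S3}. Its second part gives $\da(G)=\dim G$ only for $SU(2)$, whose Lie algebra is $\fsl_1(\HH)$. At the other extreme, $\da(E_8)=61503$, whereas a mean and a covariance on $E_8$ amount to $31124$ variables.

On $SO(3)$ no genericity assumption is needed. We identify $\SG$ with $\R^3$ through the cross product, so that $\Sigma$ is a symmetric $3\times3$ matrix, with traceless part $\Sigma^0$.

\begin{theorem}\label{T3}
Let $G=SO(3)$. For every noise, $\dc(G)=3$, and \eqref{E4} reads
\[
\frac d{dt}Q_t=Q_tB+\frac12\left(U_t-U_t^\top\right)Q_t,
\]
where $U_t$ is the strictly upper triangular part of $Q_t\Sigma Q_t^\top$. If $\Sigma^0\ne0$, then $\da(G)=8$, attained by $S_t=\EE[X_t]/(\det\EE[X_t])^{1/3}$, which solves
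\[
\frac d{dt}S_t=AS_t+S_t\left(B+\frac12\Sigma^0\right).
\]
If $\Sigma^0=0$, then $\da(G)=3$, attained by the orthogonal polar factor of $S_t$.
\end{theorem}
\begin{proof}
We have $K=\frac12(\Sigma-(\tr\Sigma)I)$, so both equations follow from \eqref{E3} and \eqref{E4}. The representations $\pi$ are of real type, with dimensions $3,5,\dots$ If $\Sigma^0\neq0$, Proposition~\ref{P1} and Theorem~\ref{T2} therefore give $\da(G)=8$. If $\Sigma^0=0$, the polar factor is $R_t=e^{tA}R_0e^{tB}$. It is locating, and \eqref{E2} concludes. \qed
\end{proof}

\section{Proof of Theorem~\ref{T2}}\label{S3}

\subsection{From a closed statistic to a Lie subalgebra}

For a nonempty finite set $\Pi$ of pairwise inequivalent representations, put
\[
E_\Pi=\bigoplus_{\pi\in\Pi}M_{n_\pi}(D_\pi),\qquad \fs=[E_\Pi,E_\Pi]=\bigoplus_{\pi\in\Pi}\fsl_{n_\pi}(D_\pi).
\]
We embed $\SG$ diagonally in $\fs$, and regard $K$ as an element of $E_\Pi$. The first lemma is a relative of the controllability of a spin by rotations and one quadratic Hamiltonian \cite{GZL}.

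\begin{lemma}\label{L1}
The Lie algebra $\fl\subset E_\Pi$ generated by the elements $B+K$, $B\in\SG$, contains $\fs$.
\end{lemma}
\begin{proof}
In the enveloping algebra $U(\SG)$, let $\mathfrak L$ be the Lie algebra generated by $\SG$ and $\sum_i\sigma_i^2$. Let $L_k\subset S^k\SG$ be the space of symbols of its elements of order at most $k$. Then $L_1=\SG$, and $L_2=S^2\SG$ because the noise is generic. For the Poisson bracket, $\{L_2,L_k\}\subset L_{k+1}$. We also have $S^k\SG=I_k\oplus\{\SG,S^k\SG\}$, where the space $I_k$ of invariants is central for this bracket.

Suppose that $L_k+I_k=S^k\SG$. Then $L_{k+1}$ contains $\{S^2\SG,S^k\SG\}$, and hence all the elements
\[
\{xy,x^k\}=\frac k{k+1}\{y,x^{k+1}\},\qquad x,y\in\SG .
\]
These span $\{\SG,S^{k+1}\SG\}$. By induction, $L_k+I_k=S^k\SG$ for all $k\geq1$. Invariants are symbols of central elements, so $U(\SG)$ is the sum of $\mathfrak L$ and its centre. By the density theorem, $U(\SG)$ maps onto $E_\Pi$. Thus $E_\Pi$ is the sum of $\fl$ and its centre, and $[\fl,\fl]=\fs$. \qed
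\end{proof}

\begin{lemma}\label{L2}
Let $s$ be a locating statistic with $d$ variables, closed for all constant drifts. For some $\Pi$, there is a Lie subalgebra $\h\subset\fs$ of codimension at most $d$ with $\h\cap\SG=0$. If $s$ is closed for all affine drifts, we can also require $[\SG,\h]\subset\h$.
\end{lemma}
\begin{proof}
Trigonometric polynomials are dense in $C^\infty(G)$. We can thus choose $\Pi$ so that $\SU$ contains laws whose nontrivial Fourier coefficients vanish outside $\Pi$. By the Peter--Weyl theorem, these laws are parametrized by an open set of points $M\in E_\Pi$, which evolve by $M\mapsto e^{tA}Me^{t(B+K)}$. Pick an invertible $M_0$ in this set.

Let $L$ be the connected Lie subgroup of $E_\Pi^\times$ with Lie algebra $\fl$. It is normal by Lemma~\ref{L1}, so it acts simply transitively on $LM_0=M_0L$ from both sides. Using a chart of the target, we regard $s$ as a continuous $\R^d$-valued function on a neighbourhood $\Omega$ of $M_0$ in the manifold $LM_0$.

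For a nonempty open set $O\subset\Omega$, let $\h(O)$ consist of the $H\in\fl$ such that $s$ is constant on every arc $t\mapsto e^{tH}M$ contained in $O$. Equivalently, the vector field $M\mapsto HM$ annihilates $s$ on $O$ in the sense of distributions. So $\h(O)$ is a Lie subalgebra, and it can only grow when $O$ shrinks. Fix $O$ for which its dimension is maximal, and put $\h_0=\h(O)$. Then $\h(O')=\h_0$ for every nonempty open $O'\subset O$.

Let $M\in O$ and let $\mathfrak m$ be a linear complement of $\h_0$ in $\fl$. We claim that $y\mapsto s(e^yM)$ is injective near $0\in\mathfrak m$. Otherwise there are $y_j\ne y'_j$ in $\mathfrak m$, tending to $0$, at which it takes equal values. Put $M_j=e^{y_j}M$ and $z_j=\log(e^{y'_j}e^{-y_j})$. Since $z_j=y_j'-y_j+o(|y'_j-y_j|)$, we may assume that $z_j/|z_j|$ tends to a unit vector $z\in\mathfrak m$.

Take a compact neighbourhood $C$ of the identity in $L$ with $MC\subset O$. By Krener's theorem \cite{Kr}, the set reachable in positive time by a bracket-generating family of vector fields has nonempty interior. Hence the products
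\[
e^{t_1(B_1+K)}\cdots e^{t_r(B_r+K)},\qquad t_i\ge0,\quad B_i\in\SG,
\]
that are reached without leaving $C$ contain a nonempty open set $R$. For large $j$, both $M_jC$ and $e^{z_j}M_jC$ lie in $O$. Closedness, applied on each time interval in turn, then gives
\[
s(e^{z_j}M')=s(M')\qquad\text{for all }M'\in M_jR .
\]
For large $j$, the sets $M_jR$ contain a fixed nonempty open set $O'\subset O$. Iterate the last identity $\lfloor t/|z_j|\rfloor$ times and let $j\to\infty$. We obtain $s(e^{tz}M')=s(M')$ whenever the arc $e^{[0,t]z}M'$ lies in $O'$. Thus $z\in\h(O')=\h_0$, a contradiction.

The claim and invariance of domain give $\dim\mathfrak m\le d$. So $\h=\h_0\cap\fs$ has codimension at most $d$ in $\fs$. It meets $\SG$ trivially because $s$ is locating.

Suppose now that $s$ is closed for all affine drifts. Let $H\in\h_0$ and $A\in\SG$, and let $O'$ be nonempty, open and relatively compact in $O$. For $M\in O'$ and small $u$, we have $s(e^{uH}M)=s(M)$. Run the equation with parameters $(jA,0)$ during a time $r/j$, with $r>0$ small, and let $j\to\infty$. This gives $s(e^{rA}e^{uH}M)=s(e^{rA}M)$. Hence $e^{rA}He^{-rA}\in\h(e^{rA}O')=\h_0$, and $[A,H]\in\h_0$. \qed
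\end{proof}

\subsection{Affine drifts}

By \eqref{E3}, the class of $\EE[\pi(X)]$ in $GL_n(D)$ modulo its centre solves a smooth differential equation. It is locating, since only finitely many elements of $G$ act by central matrices. This gives the upper bound in the second part of the theorem.

Conversely, let $\h$ be given by Lemma~\ref{L2}, with $[\SG,\h]\subset\h$. The Lie algebra $\mathfrak k=\SG\oplus\h$ acts irreducibly on each $V_\pi$, by traceless operators. Its radical acts by scalars, hence by zero, so $\mathfrak k$ is semisimple. Let $\mathfrak k'$ be the ideal complementary to $\h$, and choose $\pi\in\Pi$ on which $\mathfrak k'$ acts nontrivially. Then $V_\pi=V'\otimes V''$, where $\mathfrak k'$ acts on $V'$ and $\h$ on $V''$.

The algebra $\SG$ acts on these two factors through its projections to $\mathfrak k'$ and $\h$, and the first projection is an isomorphism. If it acted nontrivially on $V''$, both $\mathrm{End}\,V'$ and $\mathrm{End}\,V''$ would contain $\C\oplus\SG_\C$. Then $\mathrm{End}\,V_\pi$ would contain two independent $\SG$-invariants, contrary to Schur's lemma. So $\SG$ acts trivially on $V''$, and irreducibility forces $\dim V''=1$. Therefore $\h$ has zero projection to $\fsl_{n_\pi}(D_\pi)$, and its codimension is at least the dimension of this factor.

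\subsection{Constant drifts: lower bounds}

Theorem~\ref{T1} and \eqref{E2} settle $SU(n)$, $Sp(n)$ and $SO(n)$, and also $Spin(n)$ by projecting to $SO(n)$. Every other group appears in Table~\ref{Tab}; recall that $SU(4)/\Z_4=SO(6)/\Z_2$.

Let $G$ be one of these, and let $\h\subset\fs$ be a subalgebra of codimension $c$ with $\h\cap\SG=0$. Denote by $\h^\perp$ its orthogonal space for the nondegenerate invariant form $\sum_\pi\mathrm{Re}\tr(Y_\pi Z_\pi)$. It has dimension $c\ge\dim G$. For $Y\in\h^\perp$, the map $\ad Y$ sends $\h$ into $\h^\perp$. Taking real ranks, we get
\begin{equation}\label{E5}
\sum_{\pi\in\Pi}\rk(\ad Y_\pi)\le2c,\qquad Y\in\h^\perp .
\end{equation}

\begin{lemma}\label{L3}
Let $1\le k\le n/2$ and $Y\in\fsl_n(D)$. If $\rk(\ad Y)<2\gamma_k(\pi)$, then $Y=\lambda I+Y'$, with $\lambda$ in the centre of $D$ and $\rk_DY'<k$. In particular $\rk(\ad Y)\ge2\gamma_1(\pi)$ if $Y\ne0$.
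\end{lemma}
\begin{proof}
Put $(N,k')=(n,k)$, or $(2n,2k)$ if $D=\HH$, and regard $Y$ as a complex $N\times N$ matrix. In all three cases, the assumption says that the complex rank of $\ad Y$ is less than $2k'(N-k')$.

The commutant of $Y$ has dimension $\sum a_i^2$, where the $a_i$ are the numbers $\dim\ker(Y-\lambda)^j-\dim\ker(Y-\lambda)^{j-1}$. Their sum is $N$, and the largest is $N-r$, where $r=\min_\lambda\rk(Y-\lambda)$. The complex rank of $\ad Y$ is therefore at least $\max(2r(N-r),rN)$. This forces $r<k'$. The minimizing $\lambda$ has multiplicity greater than $N/2$. If $D\ne\C$, the spectrum is stable under conjugation, so $\lambda$ is real. \qed
\end{proof}

Suppose that $\h^\perp$ has nonzero projections on two factors $\pi\ne\pi'$. Then one of its elements has both components nonzero, and \eqref{E5} gives
\begin{equation}\label{E6}
c\ge\gamma_1(\pi)+\gamma_1(\pi').
\end{equation}
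Otherwise $\h^\perp$ lies in a single factor $\pi$, and $c\ge\gamma_1(\pi)$. This last bound can often be improved.

\begin{lemma}\label{L4}
Suppose that $\h^\perp$ lies in the factor $\fsl_n(D)$ of $\pi$, with $n\ge7$. Let $k=2$, or let $k=3$ and $D=\R$. If any $k-1$ vectors of $D^n$ are annihilated by a common nonzero element of $\SG$, then $c\ge\gamma_k(\pi)$.
\end{lemma}
\begin{proof}
Suppose that $c<\gamma_k(\pi)$. By \eqref{E5}, Lemma~\ref{L3} applies to every $Y\in\h^\perp$. Since $3(k-1)<n$, a sum of three matrices of rank less than $k$ cannot be a nonzero scalar. So $Y\mapsto Y'$ is well defined and $\R$-linear, and it is injective because $Y$ is traceless. Its image is a real space of dimension $c>3$, made of matrices of rank at most $k-1$.

There are then fixed vectors $v_1,\dots,v_{k-1}$ and an index $a$ such that each $Y'$ has the form
\[
Y'=\sum_{i\le a}v_iw_i^*+\sum_{i>a}w_iv_i^*,\qquad w_i\in D^n .
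\]
For $k=2$, this says that the nonzero $Y'$ have a common image or a common kernel. It holds because two matrices of rank one with different images and different kernels have a sum of rank two. For $k=3$, it is Atkinson's classification \cite{At}: a space of real matrices of rank at most two has this form, unless it is equivalent to the three-dimensional space of $3\times3$ alternating matrices bordered by zeros.

Let $x\in\SG$ be nonzero and annihilate the $v_i$. As $\pi(x)$ is skew-Hermitian, we also have $v_i^*\pi(x)=0$. Thus $x$ is orthogonal to every $Y'$, and hence to $\h^\perp$. This gives $x\in\h$, a contradiction. \qed
\end{proof}

Suppose now that $c$ is smaller than the second column of Table~\ref{Tab}. The only factors on which $\h^\perp$ can have a nonzero projection are the adjoint representation and the one in the last column. That column is obtained from Weyl's dimension formula, which increases with each coordinate of the highest weight; dimensions and types in low rank are tabulated in \cite{MP}. In each row where the last column contains a representation $\pi$, the sum $\gamma_1(\pi)+\dim G-1$ is at least the second column. By \eqref{E6}, $\h^\perp$ therefore lies in a single factor.

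Lemma~\ref{L4} applies with $k=2$ to all these factors. Except for $\HH^{10}$, their real dimension is at most $\dim G$, so $G$ has no finite stabilizer on the unit sphere. The space $\HH^{10}=\Lambda^3\C^6$ is the isotropy representation of $E_6/SU(6)Sp(1)$, in which every vector is fixed by a two-dimensional torus \cite[Ch.~X]{He}. The Lie algebra of this torus cannot embed in $\mathfrak{sp}(1)$, so it meets $\mathfrak{su}(6)$ nontrivially.

The resulting bound $c\ge\gamma_2(\pi)$ reaches the second column, except in three cases.

\emph{The group $F_4$ on $\R^{26}$.} Orthonormal pairs form a manifold of dimension $49<52$. So Lemma~\ref{L4} applies with $k=3$, and $c\ge69$.

\emph{The group $Sp(3)/\Z_2$ on $\Her^0_3(\HH)=\R^{14}$.} Given two matrices, diagonalize the first, and use $Sp(1)^3$ to make the first row of the second real. All entries then commute with some imaginary unit $u$, and $uI\in\mathfrak{sp}(3)$ annihilates both matrices. Lemma~\ref{L4} with $k=3$ gives $c\ge33$.

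\emph{The group $G_2$ on $\R^7$.} Here $c=14$. Since $\h$ contains all the other factors, we get $\fsl_7(\R)=\SG\oplus\h'$ for a subalgebra $\h'$. We exclude this by a topological argument, in the manner of \cite{On}. Let $H$ be the connected Lie subgroup with Lie algebra $\h'$. It acts on $SL_7(\R)/G_2$ by isometries of an invariant Riemannian metric, with an open orbit. This orbit contains a ball of fixed radius around each of its points, so it is also closed, and the action is transitive. Consequently the product map $H\times G_2\to SL_7(\R)$ is a covering. Since $\pi_3(SL_7(\R))\cong\pi_3(G_2)\cong\Z$, we get $\pi_3(H)=0$. The universal cover of $H$ then has a trivial maximal compact subgroup, and is contractible. So $G_2$ is homotopy equivalent to $Spin(7)$. This is impossible for closed manifolds of dimensions $14$ and $21$.

Together with Lemma~\ref{L2}, this proves all the lower bounds.

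\subsection{Constant drifts: upper bounds}

Let $P$ be a subspace or a flag of $D^n$ whose stabilizer in $G$ is finite. When $\EE[\pi(X)]$ is invertible, put $s(X)=\EE[\pi(X)]^*P$. By \eqref{E3},
\[
s(X_t)=e^{t(K-\pi(B))}s(X_0),\qquad s(gX)=\EE[\pi(X)]^*\pi(g)^{-1}P .
\]
So $s$ follows a smooth flow and is locating. It remains to find such a $P$ in each state space of Table~\ref{Tab}.

\emph{Flags.} For $G_2$, take the flag defined by three imaginary octonions that generate $\mathbb O$. An element of $\SG$ preserving it is skew-symmetric, so it annihilates the three generators. Being a derivation, it vanishes.

\emph{Lines.} The spaces $\Her_n^0(\R)$, $S^2\C^n$, $\R^{42}$, $\R^{70}$ and $\R^{128}$ are the isotropy representations of the symmetric spaces of the split real forms of $A_{n-1}$, $C_n$, $E_6$, $E_7$ and $E_8$. Their regular vectors have finite stabilizers \cite[Ch.~X]{He}, and we let $P$ be the line through such a vector. For $S^2\C^n$ the isotropy group is $U(n)$, so the complex line has a finite stabilizer in $SU(n)$.

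\emph{Subspaces of dimension $k\geq2$.} Put $k'=k$, or $2k$ if $D=\HH$. Then $\Gr_k(D^n)$ is Zariski dense in the complex Grassmannian of $k'$-planes of $V_\pi$. A generic $P$ is suitable under the following two conditions.
\begin{enumerate}
\item[(a)] There is an invariant form $q$ on $V_\pi$, of degree at least $3$, whose critical set has codimension at least $k'$.
\item[(b)] There are $k'$ vectors of $V_\pi$ whose common annihilator in $\SG_\C$ (in $\SG$ if $D=\C$) is zero.
\end{enumerate}
Indeed, by (a) and Bertini's theorem, the restriction of $q$ to a generic $k'$-plane has no critical point other than $0$. Its partial derivatives form a regular sequence of degree at least $2$, so they satisfy no nontrivial relation with linear coefficients. An element of $\SG$ preserving the plane must therefore annihilate it. By (b), which then holds for generic vectors, this element is zero.

If $k'=2$, any irreducible invariant of degree at least $3$ satisfies (a). The factors of an invariant are themselves invariant. We may thus take the cubic invariant on $\Her^0_n(\HH)$ and on $\C^{27}$. On $\SG_\C$, which here has rank at least two, we take a homogeneous invariant of least degree that is not a polynomial in the Killing form.

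For (b) in $\SG_\C$, take a regular element of a Cartan subalgebra and the sum of all root vectors. In $\Her^0_n(\HH)$ with $n\ge5$, take a diagonal matrix with distinct entries, and a matrix $v$ with $v_{12}=\dots=v_{1n}=1$, $v_{23}=i$ and $v_{24}=j$.

The other cases are built from the Jordan algebras $J=\Her_3(\mathbb A)$, where $\mathbb A=\C,\HH,\mathbb O$ has dimension $a=2,4,8$. We use their standard descriptions \cite{LM}. The unital algebra $J$ is generated by three traceless elements: $v_1$ diagonal with distinct entries, $v_2$ with all off-diagonal entries equal to $1$, and $v_3$ with off-diagonal entries generating $\mathbb A$. No nonzero derivation annihilates all three.
\begin{itemize}
\item For $\R^{14}$ and $\R^{26}$, the algebra $\SG=\mathrm{Der}\,J$ acts on the traceless part $J^0$, so (b) holds. The critical points of the determinant on $J^0_\C$ have rank at most one. They form a set of codimension at least $a+1\ge5$, which gives (a).
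\item For $\C^{27}=J_\C$, the elements of $\SG$ are the maps $v\mapsto\partial v+i\,w\circ v$, with $\partial\in\mathrm{Der}\,J$ and $w\in J^0$. If such a map annihilates a positive definite matrix $v_1+\lambda I$, then $w=0$ and $\partial v_1=0$. Adding the vector $v_2+iv_3$ gives (b).
\item For $\HH^{10}$ and $\HH^{28}$, we have $V_\pi=\C\oplus J_\C\oplus J_\C\oplus\C$, with $a=2$ and $a=8$. The critical set of the invariant quartic has codimension $a+3\ge5$, which gives (a). The common annihilator of $(1,0,0,0)$ and $(0,0,0,1)$ is the Lie algebra preserving the determinant of $J_\C$. Its elements that annihilate $I$ are the derivations. Adding $(0,I,v_1,0)$ and $(0,v_2,v_3,0)$ gives (b).
\end{itemize}
This completes the proof of Theorem~\ref{T2}. \qed

\section{An example}\label{S4}

Take $G=SO(3)$, $b=0$ and $\Sigma=\mathrm{diag}(a_1,a_2,a_3)$ with $a_1\ne a_2$. The usual way to turn $\EE[X]$ into a rotation is to take its polar factor \cite{KYC}. If $\EE[X_0]$ is symmetric positive definite, this factor is $I$. It stays equal to $I$ if and only if $\EE[X_0]e^{tK}$ stays symmetric, that is, if and only if $\EE[X_0]$ commutes with $\Sigma$. The polar factor is therefore not closed.

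In contrast, suppose that $Q(X_0)$ is the rotation of angle $\theta_0\in(-\pi/2,\pi/2)$ about the third axis. Whatever the other features of the initial law, \eqref{E4} shows that $Q(X_t)$ is the rotation about the same axis with
\[
\tan\theta_t=e^{t(a_2-a_1)/2}\tan\theta_0 .
\]
The dependence on $\theta_0$ shows the price of using three variables: $Q$ singles out the axes of the fixed frame. By Theorem~\ref{T3}, staying exact when that frame also rotates takes five more variables. If the law is instead given on the unit quaternions, then $K$ is scalar, and by \eqref{E3} the estimator $\EE[X_t]/|\EE[X_t]|$ follows the noiseless equation for every affine drift.

\section{Conclusion}\label{S5}

For a generic noise, we have found the smallest size of an exact prediction step on every compact connected simple Lie group, for constant and for affine drifts. The answer depends on the group and not only on its Lie algebra. The lower bounds assume only continuity of the variables, but they need an open set of initial laws, so they do not apply to a filter restricted to a parametric family. The corresponding minima remain to be found for non-generic noises beyond $SO(3)$, for noncompact groups and for homogeneous spaces.

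\end{document}
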